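\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\tr}{tr}

\title{Optimal designs for quantum Monte Carlo simulation\\ with many terms and forward time steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Hamiltonian with many terms is often simulated by letting the terms act one at a time. This paper finds the optimal design, up to constants, when the time steps are nonnegative and only bounds on the norms of the terms are known. For every list of norm bounds whose sum times the evolution time is at least four, we determine the least worst-case bias of a random product of $M\ge3$ exponentials. It is attained by stratified sampling, with the large terms used in proportion to the $2/3$ power of their norms. We deduce the optimal mean square error of the sample mean. When no term carries more than nine tenths of the total norm, we also obtain the minimax risk over all adaptive estimators up to logarithmic factors.
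\end{abstract}

\section{Introduction}

Hamiltonians in chemistry and materials science are sums $H=H_1+\cdots+H_L$ of many terms with very unequal sizes. A product formula imitates the evolution under $H$ by a sequence of evolutions under single terms, and expectations are estimated by measuring the outputs of repeated runs. Each exponential has a cost. A simulation study therefore has to divide its budget among the runs and, within a run, among the terms.

Wang (2011) solved the first of these allocation problems for the symmetric Trotter formula and the sample mean. With $N$ steps in all, he obtained a mean square error (MSE) of order $N^{-4/5}$. His formula uses every term equally often and only runs forward in time. We keep the second feature, which is forced when the evolutions cannot be reversed, and ask how much is gained by optimizing everything else.

Two lower bounds are closest to this question. Zhang (2009) gave a bound of order $T^{3/2}\varepsilon^{-1/2}$ on the number of forward exponentials needed for time $T$ and error $\varepsilon$. It does not describe the effect of the number or the sizes of the terms. Zlokapa, Allen and Harrow (2026) gave bounds for general simulation algorithms that do depend on the whole list of norms. The schemes that match them use formulas of high order, and these need negative times. To our knowledge, the optimal dependence on the terms was not known for forward formulas.

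We determine this dependence. Suppose that $\|H_\ell\|\le h_\ell$, where $h_1\ge\cdots\ge h_L>0$ and $L\ge2$. Put $\lambda=T\sum_\ell h_\ell$ and $p_\ell=Th_\ell/\lambda$, with $p_\ell=0$ for $\ell>L$. For integers $k,M\ge1$ define
\begin{equation}\label{Phi}
S_k=\sum_{\ell=2}^{k}p_\ell^{2/3},\qquad q_k=\sum_{\ell>k}p_\ell,\qquad
V(k)=\frac{S_k^3}{k}+q_k^2,\qquad
\Phi(M)=\frac{\lambda^2}{M}\,V\Bigl(\Bigl\lceil\frac M\lambda\Bigr\rceil\Bigr).
\end{equation}
For $\lambda\ge4$ and $M\ge3$, we show that the least worst-case bias of a random product of at most $M$ forward exponentials is $\min\{1,\Phi(M)\}$, up to universal constants. The law of the product may depend on $T$ and the $h_\ell$, but not otherwise on the system. We also show that $\Phi$ limits extrapolation and every other classical treatment of the outcomes. If $p_1\le9/10$, the minimax MSE with $N\ge M_*$ exponentials in all is $M_*/N$ up to logarithmic factors, where $M_*$ is the first length $M\ge\lambda$ with $\Phi(M)\le1$.

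Section \ref{sec2} reviews the background. Section \ref{sec3} describes the design, states the theorems and proves them. Section \ref{sec4} works out the rates for equal norms and for norms that decay like a power.

\section{Brief background review}\label{sec2}

\subsection{Measurements and forward circuits}

Fix $T$ and $h_1,\ldots,h_L$. A \emph{system} consists of a finite-dimensional Hilbert space, Hermitian operators $H_\ell$ with $\|H_\ell\|\le h_\ell$, a density operator $\rho$ and an observable $\bX$ with $\|\bX\|\le1$. The target is
\[
\theta=\tr(\bX e^{-iHT}\rho\,e^{iHT}).
\]
Write $B_\ell=H_\ell/h_\ell$, so that $HT=\lambda\sum_\ell p_\ell B_\ell$. A \emph{forward circuit} of length $m\ge1$ is a product
\[
W=e^{-i\tau_mB_{j_m}}\cdots e^{-i\tau_1B_{j_1}},\qquad \tau_1,\ldots,\tau_m\ge0,
\]
specified by its labels $j_i$ and times $\tau_i$. Its duration $|W|=\sum_i\tau_i$ is unrestricted. A \emph{run} of $W$ prepares $W\rho W^\dagger$ and measures $\bX$. It costs $m$ and returns an eigenvalue of $\bX$, with mean $\tr(\bX W\rho W^\dagger)$.

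Forward formulas have order at most two. The obstruction is a positive quadratic functional of the schedule, a vector version of which enters Proposition \ref{damp}. See Sheng (1989), Suzuki (1991) and Beauchard, Busnot Laurent and Marbach (2026).

\subsection{Randomization and extrapolation}

Drawing the labels independently from $(p_\ell)$, a method called qDRIFT, gives bias $O(\lambda^2/M)$ [Campbell (2019)]. For equal norms and $M\ge\lambda L$, randomly permuting the terms of the symmetric formula gives $O(L\lambda^3/M^2)$ [Childs, Ostrander and Su (2019)]. Hagan and Wiebe (2023) apply a Trotter formula to the large terms and qDRIFT to the rest. Our design also draws on term-dependent step sizes [Poulin et al. (2015)], random sampling around one dominant term [Rajput, Roggero and Wiebe (2022) and Kim and Garc\'ia-Pintos (2026)] and stratified evaluation times [Bou-Rabee and Marsden (2022)].

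Signed combinations of runs with different step sizes can remove most of the bias. Our extrapolation arguments follow the usual route through an effective generator that is analytic in the step size. See Low, Kliuchnikov and Wiebe (2019), Rendon, Watkins and Wiebe (2024), Watson and Watkins (2024), Watson (2024) and, for open systems, Wang et al. (2026).

\subsection{Two classical inequalities}

Suppose that two laws of the data have Kullback--Leibler divergence at most $1/2$ and that their parameters differ by $\kappa$. By Le Cam's method and Pinsker's inequality, every estimator has MSE at least $\kappa^2/16$ under one of them [Tsybakov (2009), Chapter 2]. We also use Markov's inequality: a polynomial $f$ of degree at most $d$ satisfies $\max_{[0,1]}|f'|\le2d^2\max_{[0,1]}|f|$.

\section{Statistical analysis of forward simulation}\label{sec3}

Throughout this section $c$ and $C$ are positive universal constants that may change from line to line, and $\asymp$ means equality up to such constants. In particular, they do not depend on $L$, $T$, the $h_\ell$ or the dimension.

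\subsection{Simulate by stratified sampling}\label{design}

Fix an integer $k\ge1$ and a step $\delta>0$. We build a random circuit, called a \emph{block}, from several partitions of $[0,1]$. Each cell of a partition has a mass $w$ and a label $J$.
\begin{itemize}
\item For each $2\le\ell\le\min(k,L)$, divide $[0,1]$ into $m_\ell=\lceil kp_\ell^{2/3}/S_k\rceil$ equal cells. Each has mass $p_\ell/m_\ell$ and label $\ell$.
\item If $q_k>0$, divide $[0,1]$ into $k$ equal \emph{tail cells} of mass $q_k/k$. Each has a random label, equal to $\ell>k$ with probability $p_\ell/q_k$.
\end{itemize}
Choose a uniform point in every cell, with all choices independent. Now traverse $[0,1]$. At the point chosen in a cell, apply the \emph{kick} $e^{-i\delta wB_J}$. Over each stretch of length $t$ without kicks, apply $e^{-i\delta tp_1B_1}$.

There are at most $3k-1$ cells. A block therefore has length at most $6k$, and its length is $3$ when $k=1$. To simulate the system, we apply $r$ independent blocks with $\delta=\lambda/r$.

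\subsection{Optimal Monte Carlo estimation}

Define the least worst-case bias by
\[
\beta(M)=\inf\ \sup\ \bigl|E\tr(\bX W\rho W^\dagger)-\theta\bigr|,
\]
where the infimum is over probability laws on forward circuits of length at most $M$, and the supremum is over systems. Let $\bar R(N)$ be the least worst-case MSE of the mean of $n$ independent runs drawn from such a law, over all choices with $M\ge3$ and $nM\le N$.

\begin{thm}\label{t1}
Assume $\lambda\ge4$. For all integers $M,N\ge3$,
\[
\beta(M)\asymp\min\{1,\Phi(M)\},\qquad
\bar R(N)\asymp\min\Bigl\{1,\ \min_{3\le M\le N}\Bigl[\frac MN+\Phi(M)^2\Bigr]\Bigr\}.
\]
The design of Section \ref{design} attains both orders.
\end{thm}

For $M\ge\lambda L$ we have $\Phi(M)\asymp\lambda^3S_L^3/M^2$. Hence, once $N$ is large enough in terms of $T$ and the $h_\ell$,
\[
\bar R(N)\asymp(\lambda S_L)^{6/5}N^{-4/5}.
\]
So Wang's exponent is optimal for the sample mean, but the dependence on the terms can be much improved. The usual bias bound for the symmetric formula with $M$ exponentials is $O(\lambda^3L^2/M^2)$. The optimal design replaces $L^2$ by $S_L^3$, which is at most $L$ and can stay bounded as $L$ grows.

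Next we drop the restriction to sample means. A \emph{procedure} chooses forward circuits one after another, using random numbers and earlier outcomes, and reports any function of what it has seen. It knows $T$ and the $h_\ell$, and learns about the system only through runs. Let $R(N)$ be the least worst-case MSE of procedures whose total cost never exceeds $N$. Let $M_*$ be the least integer $M\ge\lambda$ with $\Phi(M)\le1$.

\begin{thm}\label{t2}
Assume $\lambda\ge4$ and $p_1\le9/10$. For every $N\ge M_*$,
\[
c\,\frac{M_*}{N}\le R(N)\le C\,\frac{M_*}{N}\log^4\frac{eN}{M_*}.
\]
\end{thm}

Finally, let $n(M,\varepsilon)$ be the least number of runs with which a procedure can guarantee MSE at most $\varepsilon^2$, using only circuits of length at most $M$.

\begin{thm}\label{t3}
Assume $\lambda\ge4$, $M\ge C\lambda$ and $e^{-\lambda}\le\varepsilon\le1/10$. Then
\[
c\,\varepsilon^{-2}e^{c\Phi(M)}\le n(M,\varepsilon)\le\bigl(e^{\Phi(M)}/\varepsilon\bigr)^{C}.
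\]
\end{thm}

Thus extrapolation improves the power of $N$, but it cannot improve the dependence on the terms expressed by $M_*$. We do not determine the power of the logarithm in Theorem \ref{t2}. The lower bounds are worst-case statements. They do not cover negative times, gates controlled by auxiliary qubits, or designs that use further knowledge of the terms.

The three theorems remain true if each $-i[H_\ell,\cdot\,]$ may be any Lindblad generator of induced trace norm at most $2h_\ell$. This enlarges the class of systems, and the proofs of the upper bounds use only the norm bound and the contractivity of forward evolution.

\subsection{Proof of Theorem \ref{t1}}

We begin with three properties of $V$:
\begin{equation}\label{V}
V(k)\le1,\qquad V(k')\le5V(k)\quad(k'\ge k),\qquad V(k)\le34V(2k).
\end{equation}
H\"older's inequality gives $S_k^3\le k(1-q_k)^2$, which implies the first. It also gives $S_{k'}\le S_k+k'^{1/3}q_k^{2/3}$. Hence $S_{k'}^3\le4S_k^3+4k'q_k^2$, which implies the second. For the third, note that
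\[
(q_k-q_{2k})^2\le8S_{2k}^3/k.
\]
For $k=1$ this holds because $p_2^2=S_2^3$. For $k\ge2$ it follows from $q_k-q_{2k}\le kp_k$ and $(k-1)p_k^{2/3}\le S_k$. Thus $V(k)\le17S_{2k}^3/k+2q_{2k}^2\le34V(2k)$.

By (\ref{V}), changing the argument of $V$ or $\Phi$ by a bounded factor changes the value by a bounded factor. In particular,
\begin{equation}\label{compare}
\Phi(M)\asymp\lambda V(k)/k\qquad\text{if } M\ge\lambda\text{ and }k\asymp M/\lambda.
\end{equation}

\emph{The upper bound on the bias.} Put $\cA_\ell=-i[B_\ell,\cdot\,]$ and $\cA=\sum_\ell p_\ell\cA_\ell$. Maps on matrices carry the norm induced by the trace norm, so $\|\cA_\ell\|\le2$. Let $\cE_k(\delta)$ be the expected action of one block on density operators. It is an average of products of exponentials and extends to an entire function of $\delta$. Proposition \ref{block} below shows that
\begin{equation}\label{blockbound}
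\|\cE_k(\delta)-e^{\delta\cA}\|\le C|\delta|^2V(k)/k
\end{equation}
for complex $|\delta|\le1$, and also for all $\delta\ge0$ when $k=1$. For $\delta=\lambda/r$ both maps are contractions. Telescoping then bounds the bias of $r$ blocks by $C\lambda^2V(k)/(kr)$, provided $r\ge\lambda$ or $k=1$.

If $M\ge12\lambda$, take $r=\lceil\lambda\rceil$ and $k=\lfloor M/(6r)\rfloor$. Otherwise take $k=1$ and $r=\lfloor M/3\rfloor$. In both cases the length is at most $M$, $kr\asymp M$ and $k\asymp\lceil M/\lambda\rceil$. The bias is thus at most $C\Phi(M)$, and it never exceeds $2$.

\emph{The lower bound on the bias.} Let $\cK=\mathbb C\oplus\mathbb C^L$ have basis $e_0,e_1,\ldots,e_L$. Put $p=(p_1,\ldots,p_L)$ and $v_j=e_j-p\in\mathbb C^L$. For complex $z$ define
\[
D_j(z)=\frac14\begin{pmatrix}0&v_j^\dagger\\ v_j&zI\end{pmatrix},\qquad
A_W(z)=\langle e_0|e^{-i\tau_mD_{j_m}(z)}\cdots e^{-i\tau_1D_{j_1}(z)}|e_0\rangle.
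\]
Since $\|v_j\|^2\le2$, for real $|z|\le1$ the matrix $D_j(z)$ is Hermitian with norm at most $(|z|+\sqrt{z^2+8})/8\le1/2$. Since $\sum_jp_jv_j=0$,
\begin{equation}\label{dark}
\sum_jp_jD_j(z)\,e_0=0.
\end{equation}
So the exact evolution fixes $e_0$, although the individual terms move it.

The function $A_W$ is entire. Proposition \ref{damp} below shows that $|A_W(z)|\le1$ when $\operatorname{Im}z\le0$. It also shows that, if $M\ge\lambda$, $W$ has length at most $M$ and $|W|\ge\lambda/2$, then
\begin{equation}\label{dampbound}
|A_W(z)|\le\exp\{-c\,|\operatorname{Im}z|\,\Phi(M)\}\qquad(|z|\le1,\ \operatorname{Im}z\le0).
\end{equation}
Nonreal $z$ does not give a Hamiltonian, and we return to the real line by contour integration. The device is suggested by the fact that averaging over a Cauchy distributed energy amounts to damping [Lloyd (1969)].

Assume first that $M\ge\lambda$. Let $W$ be any random forward circuit of length at most $M$, and set
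\[
g(z)=1-E\Bigl[\sin\Bigl(\frac{\pi|W|}{2\lambda}\Bigr)A_W(z)\Bigr].
\]
By bounded convergence, $g$ is continuous in the closed lower half-plane and holomorphic in its interior. When $|W|<\lambda/2$, the sine lies in $[0,2^{-1/2}]$. Together with (\ref{dampbound}), this gives
\[
\operatorname{Re}g(z)\ge c\,|\operatorname{Im}z|\min\{1,\Phi(M)\}\qquad(|z|\le1,\ \operatorname{Im}z\le0).
\]
The arc $z=i+\sqrt2e^{i\alpha}$, $-3\pi/4\le\alpha\le-\pi/4$, joins $-1$ to $1$ in this half-disc. By Cauchy's theorem,
\[
\int_{-1}^1\frac{g(u)}{u-i}\,du=i\int_{-3\pi/4}^{-\pi/4}g(i+\sqrt2e^{i\alpha})\,d\alpha.
\]
The right side has modulus at least $c\min\{1,\Phi(M)\}$. Hence $|g(u)|\ge c\min\{1,\Phi(M)\}$ for some real $u\in[-1,1]$.

On the space $\mathbb C|*\rangle\oplus(\cK\otimes\mathbb C^2)$ take
\[
B_j=0\oplus\Bigl(D_j(u)\otimes I+I\otimes\frac{\pi\sigma_y}{2\lambda}\Bigr),\qquad
\xi=e_0\otimes|0\rangle,\qquad\eta=e_0\otimes|1\rangle,
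\]
where $\sigma_y$ is the Pauli matrix. Then $\|B_j\|\le1$, because $\lambda\ge4$. By (\ref{dark}), $e^{-iHT}\xi=\eta$, whereas $E\langle\eta|W|\xi\rangle=1-g(u)$. Start from the state $(|*\rangle+\xi)/\sqrt2$ and measure $\bX=\zeta|*\rangle\langle\eta|+\bar\zeta|\eta\rangle\langle*|$, where $|\zeta|=1$. The target exceeds the mean outcome by $\operatorname{Re}[\zeta g(u)]$, which equals $|g(u)|$ for a suitable $\zeta$. This proves the lower bound for $M\ge\lambda$.

If $4\le M<\lambda$, replace each $h_\ell$ by $h_\ell'=\min(h_\ell,t)$, with $t$ chosen so that $\lambda'=M$. This shrinks the class of systems. If $t\ge h_2$, then $\lambda'q_1'=\lambda q_1$. Otherwise $h_1'=h_2'$, so $\lambda'q_1'\ge M/2$. In either case
\[
\Phi'(M)=(\lambda'q_1')^2/M\ge\min\{1,\Phi(M)\},
\]
and the case already proved applies. For $M=3$, use $\beta(3)\ge\beta(4)$ and $\Phi(3)\asymp\Phi(4)$.

\emph{The MSE.} The mean of $n$ independent runs has variance at most $1/n$. Equality holds when all $H_\ell$ vanish and the outcome is a fair sign. The least worst-case MSE for given $M$ and $n$ is therefore of order $1/n+\beta(M)^2$. Taking $n=\lfloor N/M\rfloor$ gives the formula for $\bar R(N)$.

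It remains to prove (\ref{blockbound}) and (\ref{dampbound}).

\begin{prop}\label{block}
Inequality (\ref{blockbound}) holds for all $k\ge1$ and complex $|\delta|\le1$. For $k=1$ it also holds for all $\delta\ge0$.
\end{prop}

\begin{proof}
We use Lindeberg's replacement method. A block is a time-ordered exponential on $[0,1]$ with drift $\delta p_1\cA_1$ and kicks $e^{\delta w\cA_J}$. To \emph{smooth} a cell $I$ is to remove its kick and add the drift $\delta w\bar\cA/|I|$ on $I$, where $\bar\cA=E\cA_J$. Smoothing all cells produces the constant drift $\delta\cA$. We smooth them one at a time and bound each change in the expected map.

Let $|\delta|\le1$, and let $I=[a,b]$ be the current cell. Condition on the random choices in all other cells. Denote by $G(t,s)$ the propagator from $s$ to $t$ with the current cell omitted. Let $\omega$ be the mass that acts during $I$ in this propagator. It consists of $p_1|I|$, the masses of the kicks that fall in $I$, and the proportional shares of the smoothed cells. Then $\omega\le1$. Also $E\omega\le|I|$, because every kick is uniform in its own cell.

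Across $I$, the conditional expected maps before and after smoothing are
\[
\sum_{n\ge0}\frac{(\delta w)^n}{n!}K_n\qquad\text{and}\qquad\sum_{n\ge0}\frac{(\delta w)^n}{n!}K_n',
\]
by the exponential series and the Dyson series, respectively. Here
\begin{align*}
K_n&=E\bigl[G(b,U)\,\cA_J^n\,G(U,a)\bigr],\\
K_n'&=E\bigl[G(b,U_n)\,\bar\cA\,G(U_n,U_{n-1})\cdots\bar\cA\,G(U_1,a)\bigr],
\end{align*}
where $U$ is uniform on $I$ and $U_1<\cdots<U_n$ are uniform order statistics on $I$. We have $K_0=K_0'$ and $K_1=K_1'$. Both $K_n$ and $K_n'$ have norm at most $2^ne^{2\omega}$, so the two maps differ by at most $C|\delta|^2w^2$.

Suppose now that the cell has a fixed label $\ell$. Expand every $G$ in its Dyson series. In both $K_n$ and $K_n'$ the leading term is $\cA_\ell^n$, and the other terms have total norm at most $2^n(e^{2\omega}-1)$. The difference of the two maps is then at most $C|\delta|^2w^2\omega$.

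The propagators before and after $I$ contribute a factor at most $e^2$. Take expectations and sum over the cells. By the choice of $m_\ell$,
\[
\|\cE_k(\delta)-e^{\delta\cA}\|\le C|\delta|^2\Bigl(\sum_{\ell=2}^{\min(k,L)}\frac{p_\ell^2}{m_\ell^2}+\frac{q_k^2}{k}\Bigr)
\le C|\delta|^2\Bigl(\frac{S_k^3}{k^2}+\frac{q_k^2}{k}\Bigr),
\]
which is (\ref{blockbound}).

If $k=1$ and $\delta\ge0$, there is a single cell, of mass $q_1$, and every $G$ is a contraction. The same series give the bound $C\delta^2q_1^2$ when $\delta q_1\le1$. When $\delta q_1>1$, the trivial bound $2$ suffices.
\end{proof}

\begin{prop}\label{damp}
Every forward circuit satisfies $|A_W(z)|\le1$ for $\operatorname{Im}z\le0$. If $M\ge\lambda\ge4$, $W$ has length at most $M$ and $|W|\ge\lambda/2$, then (\ref{dampbound}) holds.
\end{prop}

\begin{proof}
Let $j(t)$ be the label in use at time $t\in[0,|W|]$. Put $v(t)=v_{j(t)}$ and $\gamma=-\operatorname{Im}z\ge0$. The evolving vector $\psi=(x,y)\in\mathbb C\oplus\mathbb C^L$ satisfies
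\begin{equation}\label{ode}
4ix'=v^\dagger y,\qquad 4iy'=zy+vx,\qquad \frac{d}{dt}\|\psi\|^2=-\frac\gamma2\|y\|^2.
\end{equation}
This proves the first assertion. We prove the second in three steps.

\emph{Step 1: a discrepancy bound.} Consider a time window of unit length, written as $[0,1]$, that is divided into at most $K$ intervals on which $j(t)$ is constant. We claim that every real primitive $Y$ of $v$ satisfies
\begin{equation}\label{disc}
\int_0^1\|Y(t)\|^2dt\ge\frac{V(K)}{124K}.
\end{equation}
Let $2\le\ell\le\min(K,L)$, so that $p_\ell\le1/2$. If label $\ell$ occupies $i_\ell$ of the intervals, then $Y_\ell$ is affine on each of at most $n_\ell=2i_\ell+1$ pieces. Its slope is $1-p_\ell$ or $-p_\ell$, and so has modulus at least $p_\ell$. The integral of $Y_\ell^2$ over a piece of length $t$ is therefore at least $p_\ell^2t^3/12$. By convexity, $\int_0^1Y_\ell^2\ge p_\ell^2/(12n_\ell^2)$. Since $\sum_\ell n_\ell\le3K$, H\"older's inequality yields
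\[
\int_0^1\|Y\|^2\ge\frac1{12}\sum_\ell\frac{p_\ell^2}{n_\ell^2}\ge\frac{S_K^3}{108K^2}.
\]
Next, for $0\le t\le1/2$ we have $Y(t+1/2)-Y(t)=(\mu-p)/2$, where $\mu$ is a probability vector supported on at most $K$ labels. The entries of $\mu-p$ on that support sum to at least $q_K$. Hence $\|\mu-p\|^2\ge q_K^2/K$, and
\[
\int_0^1\|Y\|^2\ge\frac12\int_0^{1/2}\|Y(t+1/2)-Y(t)\|^2dt\ge\frac{q_K^2}{16K}.
\]
The last two displays give (\ref{disc}).

\emph{Step 2: the loss in one window.} Let $|z|\le1$. In the same window, normalize $\psi$ so that $\|\psi(0)\|=1$, and put $Q=(\int_0^1\|y\|^2)^{1/2}$. We claim that
\begin{equation}\label{loss}
Q^2\ge cV(K)/K,
\end{equation}
whatever the direction of $\psi(0)$. By (\ref{V}) we may assume $Q\le1/2$. Choose $t_0\in[0,1]$ with $\|y(t_0)\|\le Q$. From (\ref{ode}),
\[
|x(t_0)|^2\ge1-Q^2/2-Q^2\ge1/4,\qquad |x(t)-x(t_0)|\le Q/2.
\]
Put $Y(t)=\int_{t_0}^tv$. Integrating the equation for $y$ gives
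\[
x(t_0)Y(t)=4i[y(t)-y(t_0)]-z\int_{t_0}^ty(s)\,ds-\int_{t_0}^tv(s)[x(s)-x(t_0)]\,ds.
\]
Hence $\|Y(t)\|/2\le4\|y(t)\|+6Q$, and so $\int_0^1\|Y\|^2\le400Q^2$. Now (\ref{loss}) follows from (\ref{disc}). By (\ref{ode}), the window multiplies $\|\psi\|^2$ by
\[
1-\gamma Q^2/2\le\exp\{-c\gamma V(K)/K\}.
\]

\emph{Step 3: counting windows.} Let $k=\lceil M/\lambda\rceil$. The interval $[0,\lambda/2]$ contains at least $\lambda/4$ nonoverlapping unit windows. The label changes fewer than $k\lambda$ times in all, so at most $\lambda/8$ windows have $8k$ or more changes in their interior. Step 2 therefore applies with $K=8k$ to at least $\lambda/8$ windows. The norm does not increase elsewhere. Consequently
\[
|A_W(z)|^2\le\exp\{-c\gamma\lambda V(8k)/(8k)\},
\]
and (\ref{compare}) completes the proof.
\end{proof}

\subsection{Proofs of Theorems \ref{t2} and \ref{t3}}

\emph{The lower bounds.} We construct an event that is certain under the exact evolution and rare under every short circuit. Let $\nu\ge1$ be an integer and $s=\lfloor\lambda/\pi\rfloor$. For the moment we allow the infinite-dimensional space
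\[
L^2([-1,1]^\nu)\otimes\cK\otimes(\mathbb C^2)^{\otimes s},
\]
where the cube carries the uniform probability measure. With $\bar u=(u_1+\cdots+u_\nu)/\nu$ acting by multiplication, put
\[
B_j=D_j(\bar u)+\frac{\pi}{2\lambda}\sum_{a=1}^s\sigma_y^{(a)},\qquad
\xi=1\otimes e_0\otimes|0\cdots0\rangle,\qquad\eta=1\otimes e_0\otimes|1\cdots1\rangle.
\]
Again $\|B_j\|\le1$ and $e^{-iHT}\xi=\eta$. For a circuit $W$,
\begin{equation}\label{amp}
\langle\eta|W|\xi\rangle=\sin^s\Bigl(\frac{\pi|W|}{2\lambda}\Bigr)\,2^{-\nu}\int_{[-1,1]^\nu}A_W(\bar u)\,du.
\end{equation}
Let $P(W)=|\langle\eta|W|\xi\rangle|^2$. Suppose that $W$ has length at most $M$, where $M\ge\lambda$. If $|W|<\lambda/2$, then $P(W)\le2^{-s}$. Otherwise move each of the $\nu$ integrations to the lower unit semicircle. The average $\bar u$ then lies in the lower half-disc, and (\ref{dampbound}) bounds the modulus of (\ref{amp}) by
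\[
\Bigl(\frac12\int_0^\pi e^{-c\Phi(M)\sin\alpha/\nu}\,d\alpha\Bigr)^\nu\le\Bigl(\frac{C_0\nu}{\Phi(M)}\Bigr)^\nu,
\]
with $C_0$ universal. In both cases
\begin{equation}\label{rare}
P(W)\le\max\bigl\{2^{-s},\,(C_0\nu/\Phi(M))^{2\nu}\bigr\}.
\end{equation}

Start from $\xi$, and attach a qubit that does not evolve and in whose state $\sigma_z$ has mean $\kappa\in[0,1/2]$. Measure $\bX=|\eta\rangle\langle\eta|\otimes\sigma_z$, so that $\theta=\kappa$. A run of $W$ returns $0$ with probability $1-P(W)$, and returns $\pm1$ with probabilities $P(W)(1\pm\kappa)/2$. The divergence of the law with parameter $0$ from the law with parameter $\kappa$ is
\[
-\tfrac12P(W)\log(1-\kappa^2)\le\kappa^2P(W).
\]
Suppose that the circuits of a procedure always satisfy $\sum_iP(W_i)\le Z$. By the chain rule, the divergence between the two laws of its whole record is at most $\kappa^2Z$. Taking $\kappa^2=\min\{1/4,1/(2Z)\}$, we find that its worst-case MSE is at least
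\begin{equation}\label{lecam}
\min\{1/64,\ 1/(32Z)\}.
\end{equation}

This bound also holds over finite-dimensional systems. Replace the cube by finer and finer uniform grids. The target is unchanged, and $P(W)$ converges for each $W$, since (\ref{amp}) becomes a Riemann sum. We may truncate the estimator to $[-1,1]$. The number of runs is bounded and each has three possible outcomes. Given the random numbers of the procedure, its MSE is thus a polynomial in finitely many values $P(W)$. Dominated convergence shows that both risks converge.

For Theorem \ref{t3}, take $\nu=\max\{1,\lfloor\Phi(M)/(eC_0)\rfloor\}$. Since $\Phi(M)\le\lambda$, inequality (\ref{rare}) and the trivial bound $P(W)\le1$ give $P(W)\le Ce^{-c\Phi(M)}$. With $n$ runs we may take $Z=Cne^{-c\Phi(M)}$. As $\varepsilon^2<1/64$, the lower bound follows from (\ref{lecam}).

For Theorem \ref{t2}, take $\nu=1$. We claim that $P(W)\le Cm/M_*$ for every circuit of length $m$. This is trivial for $m\ge M_*$. For smaller $m$, first note that $M_*\le\lceil\lambda^2\rceil$ by (\ref{V}), so $2^{-s}\le C/M_*$. If $\lambda\le m<M_*$, then (\ref{V}) and the minimality of $M_*$ give
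\[
m\Phi(m)\ge(M_*-1)\Phi(M_*-1)/5\ge M_*/10,
\]
and the claim follows from (\ref{rare}). If $m<\lambda$, apply (\ref{rare}) with $M=\lceil\lambda\rceil$. Here $\Phi(M)\ge c\lambda V(1)\ge c\lambda$, because $V(1)=(1-p_1)^2\ge1/100$. Hence $P(W)\le C/\lambda^2\le C/M_*$, which proves the claim. We may therefore take $Z=CN/M_*$ in (\ref{lecam}).

\medskip
\emph{The upper bounds.} Fix $k$ and let $|\delta|\le1/5$. Both $\cE_k(\delta)$ and $e^{\delta\cA}$ lie within $e^{2/5}-1<1/2$ of the identity. On that ball the logarithmic series has Lipschitz constant at most $2$. So $\cG(\delta)=\delta^{-1}\log\cE_k(\delta)$ is holomorphic, and (\ref{blockbound}) gives
\[
\|\cG(\delta)-\cA\|\le C|\delta|V(k)/k.
\]
Define $F(\delta)=\tr[\bX e^{\lambda\cG(\delta)}(\rho)]$. Since $e^{t\cA}$ is a contraction for $t\ge0$, the Dyson series yields
\[
|F(\delta)|\le\Gamma:=\exp\{C\lambda V(k)/k\}.
\]
Moreover $F(0)=\theta$, and for $r\ge5\lambda$ the mean outcome after $r$ blocks is $F(\lambda/r)$. By Cauchy's estimates, $F$ differs from its Taylor polynomial of degree $d$ by at most $\Gamma40^{-d}$ on $[0,1/200]$.

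Suppose that integers $r_j\ge200\lambda$ and real weights $b_j$ satisfy $\sum_jb_jf(1/r_j)=f(0)$ for all polynomials $f$ of degree at most $d$. Put $\Omega=\sum_j|b_j|$. Draw $j$ with probability $|b_j|/\Omega$, run $r_j$ blocks, and multiply the outcome by $\Omega\operatorname{sign}b_j$. The mean $\hat\theta$ of $n$ independent copies satisfies
\begin{equation}\label{mse}
E(\hat\theta-\theta)^2\le\Omega^2/n+(\Omega\,\Gamma\,40^{-d})^2.
\end{equation}

For Theorem \ref{t2}, take $k=\lceil M_*/\lambda\rceil$, so that $\Gamma\le C$. Let $d=\lceil\log(eN/M_*)\rceil$ and $a=\max\{\lceil200\lambda\rceil,4d^2\}$. As the $r_j$, use all integers from $a$ to $4d^2a$. Every point of $[0,1]$ is within $1/(4d^2)$ of some $a/r_j$. For polynomials of degree at most $d$, Markov's inequality therefore gives
\[
|f(0)|\le\max_{[0,1]}|f|\le2\max_j|f(a/r_j)|.
\]
By the Hahn--Banach theorem there are weights as above with $\Omega\le2$. Every circuit has length at most $M_1=24kd^2a\le CM_*d^4$. If $N\ge M_1$, use (\ref{mse}) with $n=\lfloor N/M_1\rfloor$. Otherwise report $0$. In both cases the MSE is at most $CM_*d^4/N$.

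For Theorem \ref{t3}, let $d=\lceil\log(2\Gamma/\varepsilon)\rceil$ and $r_j=\lceil200\lambda/d\rceil(d+j)$ for $0\le j\le d$. The Lagrange weights are $b_j=\prod_{i\ne j}r_j/(r_j-r_i)$, so
\[
\Omega=\sum_{j=0}^d\frac{(d+j)^d}{j!\,(d-j)!}\le\frac{(4d)^d}{d!}\le(4e)^d.
\]
Hence $\Omega\,\Gamma\,40^{-d}\le\Gamma e^{-d}\le\varepsilon/2$. Since $V(k)\le1$ and $\varepsilon\ge e^{-\lambda}$, we have $r_j\le400\lambda+2d\le C_1\lambda$, where $C_1$ is universal and in particular independent of $k$.

For $M\ge6C_1\lambda$, choose $k=\lfloor M/(6C_1\lambda)\rfloor$. All circuits then have length at most $M$, and $\log\Gamma\le C\Phi(M)$ by (\ref{compare}). By (\ref{mse}), it suffices to make $n=\lceil2\Omega^2/\varepsilon^2\rceil\le(e^{\Phi(M)}/\varepsilon)^C$ runs. \qed

\section{An example}\label{sec4}

We evaluate the bounds when $h_\ell$ is proportional to $\ell^{-\alpha}$, first for $\alpha=0$ and then for $\alpha>1$. As before, $\lambda\ge4$.

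\subsection{Terms of equal size}

Let $p_\ell=1/L$. For $k\le L/2$ we have $q_k\ge1/2$. For $L/2<k\le L$ we have $S_k^3/k\ge1/32$. For $k\ge L$ we have $V(k)=(L-1)^3/(L^2k)$. Thus $V(k)\asymp\min\{1,L/k\}$, and
\[
\Phi(M)\asymp\min\Bigl\{\frac{\lambda^2}{M},\frac{L\lambda^3}{M^2}\Bigr\},\qquad
M_*\asymp\min\{\lambda^2,\ L^{1/2}\lambda^{3/2}\}.
\]
The two branches of $\Phi$ are the bounds of Campbell (2019) and of Childs, Ostrander and Su (2019). By Theorem \ref{t1}, the better of these two methods is optimal up to constants among all random forward circuits, and
\[
\bar R(N)\asymp\min\Bigl\{1,\ \Bigl(\frac{\lambda^2}{N}\Bigr)^{2/3},\ \Bigl(\frac{L^{1/2}\lambda^{3/2}}{N}\Bigr)^{4/5}\Bigr\}.
\]
For $L\le\lambda$, the length $M_*$ exceeds the order of Zhang's bound at constant accuracy by the factor $L^{1/2}$. By Theorem \ref{t2}, no extrapolation removes this factor.

\subsection{Terms of decaying size}

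Let $\alpha>1$, and allow the constants to depend on $\alpha$. If $\alpha>3/2$, then $S_k\asymp1$ for $k\ge2$, and $q_k^2\le Ck^{2-2\alpha}\le C/k$. Hence $V(k)\asymp1/k$. Uniformly in $L\ge2$ and $N\ge M_*$,
\[
M_*\asymp\lambda^{3/2},\qquad\bar R(N)\asymp(M_*/N)^{4/5}.
\]
The stratified design thus attains Wang's rate at a cost that does not grow with the number of terms.

If $1<\alpha<3/2$, then $S_k\asymp k^{1-2\alpha/3}$ for $2\le k\le L$. So $V(k)\asymp k^{2-2\alpha}$ for $k\le L$, and $\Phi(M)\asymp\lambda^{2\alpha}M^{1-2\alpha}$ for $\lambda\le M\le\lambda L$. For $M_*\le N\le\lambda L$ we obtain
\[
M_*\asymp\lambda^{2\alpha/(2\alpha-1)},\qquad
\bar R(N)\asymp\Bigl(\frac{M_*}{N}\Bigr)^{(4\alpha-2)/(4\alpha-1)}.
\]
Every exponent strictly between $2/3$ and $4/5$ therefore occurs as the optimal rate of the sample mean in this range of budgets. For instance, when $\alpha=5/4$, the best sample mean has MSE of order $(\lambda^{5/3}/N)^{3/4}$. The best estimator of any kind has MSE $\lambda^{5/3}/N$, up to logarithmic factors.

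\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

\textsc{Beauchard}, K., \textsc{Busnot Laurent}, A. and \textsc{Marbach}, F. (2026). Control theory and splitting methods. arXiv:2407.02127.

\textsc{Bou-Rabee}, N. and \textsc{Marsden}, M. (2022). Unadjusted Hamiltonian MCMC with stratified Monte Carlo time integration. arXiv:2211.11003.

\textsc{Campbell}, E. (2019). Random compiler for fast Hamiltonian simulation. \textit{Phys. Rev. Lett.} \textbf{123} 070503.

\textsc{Childs}, A. M., \textsc{Ostrander}, A. and \textsc{Su}, Y. (2019). Faster quantum simulation by randomization. \textit{Quantum} \textbf{3} 182.

\textsc{Hagan}, M. and \textsc{Wiebe}, N. (2023). Composite quantum simulations. \textit{Quantum} \textbf{7} 1181.

\textsc{Kim}, L. and \textsc{Garc\'ia-Pintos}, L. P. (2026). Randomized product formulas beyond optimal deterministic scaling. arXiv:2608.07720.

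\textsc{Lloyd}, P. (1969). Exactly solvable model of electronic states in a three-dimensional disordered Hamiltonian: Non-existence of localized states. \textit{J. Phys. C} \textbf{2} 1717--1725.

\textsc{Low}, G. H., \textsc{Kliuchnikov}, V. and \textsc{Wiebe}, N. (2019). Well-conditioned multiproduct Hamiltonian simulation. arXiv:1907.11679.

\textsc{Poulin}, D., \textsc{Hastings}, M. B., \textsc{Wecker}, D., \textsc{Wiebe}, N., \textsc{Doherty}, A. C. and \textsc{Troyer}, M. (2015). The Trotter step size required for accurate quantum simulation of quantum chemistry. \textit{Quantum Inf. Comput.} \textbf{15} 361--384.

\textsc{Rajput}, A., \textsc{Roggero}, A. and \textsc{Wiebe}, N. (2022). Hybridized methods for quantum simulation in the interaction picture. \textit{Quantum} \textbf{6} 780.

\textsc{Rendon}, G., \textsc{Watkins}, J. and \textsc{Wiebe}, N. (2024). Improved accuracy for Trotter simulations using Chebyshev interpolation. \textit{Quantum} \textbf{8} 1266.

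\textsc{Sheng}, Q. (1989). Solving linear partial differential equations by exponential splitting. \textit{IMA J. Numer. Anal.} \textbf{9} 199--212.

\textsc{Suzuki}, M. (1991). General theory of fractal path integrals with applications to many-body theories and statistical physics. \textit{J. Math. Phys.} \textbf{32} 400--407.

\textsc{Tsybakov}, A. B. (2009). \textit{Introduction to Nonparametric Estimation}. Springer, New York.

\textsc{Wang}, X., \textsc{Zhou}, S., \textsc{Wang}, X., \textsc{Zheng}, Y.-C., \textsc{Zhang}, S. and \textsc{Li}, T. (2026). Lindbladian simulation with commutator bounds. arXiv:2603.28602.

\textsc{Wang}, Y. (2011). Quantum Monte Carlo simulation. \textit{Ann. Appl. Stat.} \textbf{5} 669--683.

\textsc{Watson}, J. D. (2024). Randomly compiled quantum simulation with exponentially reduced circuit depths. arXiv:2411.04240.

\textsc{Watson}, J. D. and \textsc{Watkins}, J. (2024). Exponentially reduced circuit depths using Trotter error mitigation. arXiv:2408.14385.

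\textsc{Zhang}, C. (2009). Randomized algorithms and lower bounds for quantum simulation. arXiv:0910.4145.

\textsc{Zlokapa}, A., \textsc{Allen}, R. R. and \textsc{Harrow}, A. W. (2026). Optimal lower bounds for Hamiltonian simulation. arXiv:2607.19852.

\endgroup
\end{document}
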